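\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{exm}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ez}{\mathsf{E}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\title{Exact misclassification excess risk bounds for PAC-Bayesian classification with a convex loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mai (2024) bounded the misclassification excess risk of a Gibbs posterior by an unspecified multiple of a PAC-Bayesian complexity. The bound requires boundedness, Lipschitz, Bernstein and hard margin assumptions. We drop the first three, allow general margin conditions, and determine exactly which inequalities of this form an estimator can satisfy, for every convex calibrated loss. Under a hard margin $h$, the best coefficient of the Kullback--Leibler term is $h/(2I(h))$ whatever the loss, where $I(h)$ is the capacity of a binary symmetric channel. For the logistic and hinge losses, all optimal inequalities are attained by a vote of Gibbs posteriors. We also find the exact constant for a single posterior draw. As applications, we obtain the minimax excess risk, with its exact leading constant, for aggregation of classifiers under Massart and Tsybakov noise and for sparse linear classification in very high dimension.
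\end{abstract}

\section{Introduction and motivation}

Gibbs posteriors for classification are usually built from a convex surrogate loss, but are judged by how often they misclassify. PAC-Bayesian theory \cite{catoni07,alquier} controls their surrogate risk, and a comparison inequality \cite{bjm} then controls the misclassification risk. We ask which assumptions a bound of this kind needs, and how small its constants can be.

Let $(X,Y)\in\mathcal X\times\{-1,1\}$ have law $\PP$, and put $\eta(x)=\E[Y\mid X=x]$. Write $\ex=R_{0/1}-R^*_{0/1}$ for the misclassification excess risk. Write $\ex^\phi$ for the excess of the surrogate risk over its infimum among all measurable functions. The main theorem of Mai \cite[Theorem 2]{mai} states that the Gibbs posterior $\hat\rho$ with prior $\pi$ and inverse temperature $\lambda=n/\overline C$ satisfies
\begin{equation}\label{eq_mai}
\E\,\E_{\theta\sim\hat\rho}\,\ex(\theta)\le\Psi\inf_\rho\Big\{\E_{\theta\sim\rho}\,\ex^\phi(\theta)+\frac{\KL(\rho\|\pi)}{\lambda}\Big\}
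\end{equation}
for some $\Psi>0$, and that the posterior mean does too. It assumes a bounded Lipschitz loss, a Bernstein condition and a hard margin. In \cite{mai} the surrogate excess risk is measured from the best parameter $\theta^*$. This must be read with $\ex^\phi(\theta^*)=0$, as a model with a single parameter shows.

Several other results bear on \eqref{eq_mai}. The inequalities of Zhang \cite{zhang} and Gr\"unwald and Mehta \cite{gm} treat unbounded losses under the central condition \cite{vanerven}. H{\o}gsgaard, Rebeschini and Wegel \cite{hrw} remove the Bernstein condition for the surrogate risk of exponential weights, when the loss is bounded, Lipschitz and strongly convex. On the negative side, Gibbs posteriors can overfit noisy labels \cite{gl,zos}. Minimax rates under margin conditions are studied, up to constant or logarithmic factors, in \cite{tsybakov,mn,lecue,hwx}.

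Sharp constants are known for adversarial prediction with expert advice \cite{cb,vovk} and for agnostic lower bounds \cite{kp}. We know of none under Massart or Tsybakov noise. The best explicit bound we know is due to Ben-David, P\'al and Shalev-Shwartz \cite{bps}; see also \cite{wgs}. For $M$ classifiers that include the Bayes classifier, and $|\eta|\ge h$, they bound the expected number of online disagreements with it by $\log M/(1-\sqrt{1-h^2})$. When $|\eta|=h$ is small, this gives an excess risk of about $2\log M/(hn)$.

Our main result, Theorem \ref{thm_all}, is a necessary and sufficient condition on the constants for an inequality like \eqref{eq_mai} to be attainable by some estimator. It covers every convex calibrated loss, and both hard and soft margins. Its consequences include the following.
\begin{itemize}
\item The condition $|\eta|\ge h$ alone always suffices, and the optimal coefficient of $\KL(\rho\|\pi)/n$ does not depend on the loss. Together with Theorem \ref{thm_draw}, which says when the Gibbs posterior itself needs nothing more, this addresses the question about the Bernstein and margin conditions raised at the end of \cite{mai}.
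\item For the logistic and hinge losses, the Gibbs vote of Theorem \ref{thm_vote} attains every optimal pair of constants.
\item The minimax risk of aggregating $M$ classifiers is found up to a factor $1+o(1)$ as $M\to\infty$, for a general margin distribution. For a small hard margin it is about $\log M/(hn)$, half the bound above.
\end{itemize}

Section \ref{sc_main} contains the general results, Section \ref{sc_app} the two applications and Section \ref{sc_concl} a discussion. Proofs are in Appendix \ref{sc_proof}.

\section{Main result}\label{sc_main}

\subsection{PAC-Bayesian framework}

The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. A \emph{model} consists of a feature space $\mathcal X$, a jointly measurable family of scores $f_\theta:\mathcal X\to\R$ indexed by $\theta\in\Theta$, and a prior $\pi$ on $\Theta$. The parameter $\theta$ predicts $\sign f_\theta(x)$, where $\sign0=1$.

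For $z\in[-1,1]$, let $\Ez_z$ denote the average over a label $y\in\{-1,1\}$ with mean $z$. Given a loss $\phi$, put
\[
C_z(u)=\Ez_z\phi(yu),\qquad C_z^*=\inf_{u\in\R}C_z(u),\qquad e(z,u)=C_z(u)-C_z^* .
\]
Then $\ex^\phi(\theta)=\E\,e(\eta(X),f_\theta(X))$. For $\beta>0$ and $0\le t\le n$, the Gibbs posterior based on $t$ observations is
\[
\hat\rho_t(d\theta)\propto\exp\Big(-\beta\sum_{i\le t}\phi(Y_if_\theta(X_i))\Big)\pi(d\theta).
\]
The posterior in \eqref{eq_mai} is $\hat\rho_n$, with $\lambda=\beta n$.

We describe a possibly randomized classifier by its mean prediction $v:\mathcal X\to[-1,1]$. Its excess risk is
\[
\ex(v)=\E\,\ell(\eta(X),v(X)),\qquad \ell(z,v)=\tfrac12(|z|-zv).
\]
An \emph{estimator} $\hat v$ is such a function that depends measurably on the data. Posterior draws and deterministic rules are both included. Note that $\ex(\sign v)\le2\ex(v)$.

Finally, let
\[
I(z)=\frac{1+z}2\log(1+z)+\frac{1-z}2\log(1-z).
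\]
This is the capacity, in nats, of the channel that flips a bit with probability $(1-z)/2$. It is the convex conjugate of $\log\cosh$, and $I(z)\ge z^2/2$, with asymptotic equality as $z\to0$.

\subsection{Main result}

\subsubsection{Assumptions}

The first assumption is in force throughout.

\begin{assume}[Convex calibrated loss]\label{as_loss}
The function $\phi:\R\to[0,\infty)$ is convex and differentiable at $0$, with $\phi'(0)<0$.
\end{assume}

For convex losses this is equivalent to classification calibration \cite{bjm}. It implies that $C_z$ has a smallest minimizer $u_z$ whenever $|z|<1$.

\begin{assume}[Hard margin]\label{as_margin}
For a given $h\in(0,1)$, we have $|\eta(X)|\ge h$ almost surely.
\end{assume}

Other margin conditions are expressed through a Borel penalty $g:[0,1]\to[0,\infty]$, which enters the bound as $\E g(|\eta(X)|)$. Assumption \ref{as_margin} corresponds to $g=\infty$ on $[0,h)$ and $g=0$ on $[h,1]$. Finite penalties give the optimal bounds under Tsybakov's condition; see Section \ref{sc_agg}.

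\subsubsection{Main results}

We start with the estimator in \eqref{eq_mai}. Put
\[
\Lambda_z(u)=\Ez_z\,e^{-\beta[\phi(yu)-\phi(yu_z)]}\quad(0\le z<1),\qquad \Lambda_1(u)=e^{-\beta e(1,u)} .
\]
Call $\beta$ \emph{admissible} if $\Lambda_z(u)\le1$ for all $z\in[h,1]$ and $u\in\R$. This is a pointwise form of the central condition \cite{vanerven}, and it involves only $\phi$, $\beta$ and $h$. Define
\[
\Psi_\beta=\sup_{z\in[h,1],\;u\le0}\ \frac{\beta z}{1-\Lambda_z(u)}\in(0,\infty]
\]
for admissible $\beta$, and $\Psi_\beta=\infty$ otherwise.

\begin{theorem}\label{thm_draw}
Let $\beta,A,B\in(0,\infty)$. The inequality
\begin{equation}\label{eq_draw}
\E\,\E_{\theta\sim\hat\rho_n}\,\ex(\theta)\le\inf_\rho\Big\{A\,\E_{\theta\sim\rho}\,\ex^\phi(\theta)+B\,\frac{\KL(\rho\|\pi)}n\Big\}
\end{equation}
holds for every $n$, every model and every $\PP$ satisfying Assumption \ref{as_margin} if and only if $A\ge\Psi_\beta$ and $B\ge\Psi_\beta/\beta$.
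\end{theorem}

Thus $\Psi_\beta$ is the exact constant in \eqref{eq_mai} under the margin assumption alone. Sufficiency follows the argument of Zhang \cite{zhang}. The new part is necessity, which uses a prior on random functions in the spirit of \cite{gl}.

The Gibbs posterior can be used more efficiently than by drawing from it. Put
\[
\kappa=\sup_{u\in\R}\frac{e^{-\beta\phi(u)}+e^{-\beta\phi(-u)}}2,\qquad
\Gamma(z)=-\log\kappa-\beta C^*_z,\qquad
w_t(y,x)=\E_{\theta\sim\hat\rho_t}\,e^{-\beta\phi(yf_\theta(x))}.
\]
Let $\clip$ denote the projection onto $[-1,1]$. The \emph{Gibbs vote} is
\begin{equation}\label{eq_vote}
\hat v=\frac1{n+1}\sum_{t=0}^nv_t,\qquad v_t(x)=\clip\Big(B\log\frac{w_t(1,x)}{w_t(-1,x)}\Big).
\end{equation}

\begin{theorem}\label{thm_vote}
Let $\beta$ be admissible with $\Gamma(h)>0$, and take $B=h/(2\Gamma(h))$. Under Assumption \ref{as_margin}, the Gibbs vote satisfies, in every model,
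\[
\E\,\ex(\hat v)\le\inf_\rho\Big\{\beta B\,\E_{\theta\sim\rho}\,\ex^\phi(\theta)+B\,\frac{\KL(\rho\|\pi)}{n+1}\Big\}.
\]
\end{theorem}

Averaging over $t$ is the progressive mixture device of \cite{barron,catoni04,audibert}. The clipped log-ratio plays the role of the substitution function in \cite{cb,vovk}.

We now consider all estimators. In the next theorem $\mathcal U\subset\R$ is a nonempty, closed, symmetric set of permitted scores, such as $\R$, a bounded interval or $\{-1,1\}$.

\begin{theorem}\label{thm_all}
Let $A,B\in(0,\infty)$ and let $g:[0,1]\to[0,\infty]$ be Borel. The following are equivalent.
\begin{itemize}
\item[(a)] For every $n$ and every model with scores in $\mathcal U$, there is an estimator $\hat v$ such that, for every $\PP$,
\begin{equation}\label{eq_all}
\E\,\ex(\hat v)\le\inf_\rho\Big\{A\,\E_{\theta\sim\rho}\,\ex^\phi(\theta)+B\,\frac{\KL(\rho\|\pi)}n\Big\}+\E\,g(|\eta(X)|).
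\end{equation}
\item[(b)] For every $u\in\mathcal U$ and every finitely supported random variable $Z$ in $[-1,1]$,
\[
\tfrac12\E|Z|\le A\,\E\,e(Z,u)+B\,I(\E Z)+\E\,g(|Z|).
\]
\item[(c)] For every $u\in\mathcal U$ there is $a\in\R$ such that, for all $z\in[-1,1]$,
\begin{equation}\label{eq_dual}
\tfrac12|z|\le A\,e(z,u)+B\,(za-\log\cosh a)+g(|z|).
\end{equation}
\end{itemize}
\end{theorem}

The proof constructs the estimator explicitly from the numbers $a$ in (c). It is a progressive average of multiplicative updates of $\pi$.

Call $(A,B)$ \emph{attainable} if (a) holds with $\mathcal U=\R$ and the penalty of Assumption \ref{as_margin}. Put
\[
B_h=\frac h{2I(h)},\qquad \psi(z)=\phi(0)-C_z^* .
\]
We have $B_h\le1/h$, and $B_h\sim1/h$ as $h\to0$.

\begin{cor}\label{cor_main}
\begin{itemize}
\item[(i)] For every loss, each attainable pair has $B\ge B_h$. The pair $(A,B_h)$ is attainable with $A=2hB_h\artanh(h)/\psi(h)$.
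\item[(ii)] For the logistic loss, $(A,B)$ is attainable if and only if $A\ge B_h$ and $B\ge B_h$. The Gibbs vote with $\beta=1$ attains $(B_h,B_h)$.
\item[(iii)] For the hinge loss, put $B(\beta)=h/(2(\beta h-\log\cosh\beta))$. Then $(A,B)$ is attainable if and only if $A\ge\beta B(\beta)$ and $B\ge B(\beta)$ for some $\beta\in(0,\artanh h]$. The Gibbs vote with parameter $\beta$ attains $(\beta B(\beta),B(\beta))$.
\end{itemize}
\end{cor}

Setting $h=1$ in (iii) gives the known optimal curve for prediction of adversarial binary sequences \cite{cb,vovk}. Our lower bounds hold for independent data, and they concern only the prediction made after the whole sample is seen.

\begin{remark}
The margin condition of \cite{mai} also permits $\eta(X)=0$. Theorem \ref{thm_all} covers this by setting $g(0)=0$. The upper bounds of Theorems \ref{thm_draw} and \ref{thm_vote} then hold, with the same proofs, provided $\Lambda_0\le1$. This is the case for the logistic loss with $\beta\le1$. For the hinge loss no pair remains attainable. Indeed, take $u=1$ in (b), with $Z=h$ with probability $r$ and $Z=0$ otherwise. This gives $rh/2\le BI(rh)$, which fails as $r\to0$.
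\end{remark}

The assumptions we have removed are restrictive. If they are kept, the polynomial rate in \eqref{eq_mai} improves to an exponential one. The mechanism is that of Koltchinskii and Beznosova \cite{kb}.

\begin{prop}\label{prop_exp}
Make the assumptions of \cite{mai}: $\Theta\subset\R^d$; the map $\theta\mapsto\phi(yf_\theta(x))$ is $L$-Lipschitz with values in $[0,B_0]$ for all $x,y$; $\|\theta-\theta^*\|^2\le K\ex^\phi(\theta)$ with $\ex^\phi(\theta^*)=0$; $\PP(0<|\eta(X)|<h)=0$; and $\lambda=n/\max(2L^2K,B_0)$. There are $c,C>0$, depending only on $\phi,h,L,K,B_0$, such that
\[
\E\,\E_{\theta\sim\hat\rho_n}\,\ex(\theta)\le Ce^{-cn}
\]
whenever the infimum in \eqref{eq_mai} is smaller than $c$. If $\Theta$ is convex, the same holds for the posterior mean.
\end{prop}

\subsubsection*{Examples}

\begin{exm}[Logistic loss]\label{ex_log}
Let $\phi(u)=\log(1+e^{-u})$, $p=(1+z)/2$ and $p_u=1/(1+e^{-u})$. Then
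\[
\Lambda_z(u)=p^{1-\beta}p_u^\beta+(1-p)^{1-\beta}(1-p_u)^\beta,
\]
with the second term omitted when $z=1$. So $\beta$ is admissible exactly when $\beta\le1$. For $\beta<1$, concavity in $p_u$ shows that the maximum over $u\le0$ is at $u=0$. Since $1-\Lambda_z(0)$ is convex in $z$ and vanishes at $0$,
\[
\Psi_\beta=\frac{\beta h}{1-\frac12\big[(1+h)^{1-\beta}+(1-h)^{1-\beta}\big]} .
\]
The best coefficient $\inf_\beta\Psi_\beta/\beta$ for a posterior draw is therefore asymptotic to $8/h$ as $h\to0$, eight times the optimum. At $\beta=1$ we have $\Psi_1=\infty$. However, $\kappa=1/2$ and $C_z^*=\log2-I(z)$, so that $\Gamma=I$ and the vote is optimal.
\end{exm}

\begin{exm}[Hinge loss]\label{ex_hinge}
Let $\phi(u)=(1-u)_+$ and $z>0$. Then $\Lambda_z(1-t)=\cosh\beta t-z\sinh\beta t$ for $t\in[0,2]$, and $\Lambda_z(u)\le\Lambda_z(\clip u)$ for all $u$. So $\beta$ is admissible exactly when $\beta\le\artanh h$. By convexity in $t$, we then have
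\[
\Psi_\beta=\frac{\beta h}{\min_{t\in\{1,2\}}(1-\cosh\beta t+h\sinh\beta t)} .
\]
The best coefficient for a draw is asymptotic to $9/(4h)$. For the vote, $\kappa=e^{-\beta}\cosh\beta$ and $C_z^*=1-|z|$, so that $\Gamma(h)=\beta h-\log\cosh\beta$.
\end{exm}

\begin{exm}[Exponential loss]
For $\phi(u)=e^{-u}$ we have $\Lambda_z(u_z)=1$, $\Lambda_z'(u_z)=0$ and $\Lambda_z''(u_z)=\beta^2-\beta\sqrt{1-z^2}$. The last quantity is positive for $z$ near $1$. No $\beta$ is admissible, so at every temperature \eqref{eq_draw} fails for some model and distribution. Corollary \ref{cor_main}(i) still provides an estimator with the coefficient $B_h$.
\end{exm}

\section{Application}\label{sc_app}

Throughout this section, $\epsilon_M=8\sqrt{\log\log M/\log M}$ for $M\ge16$.

\subsection{Aggregation of classifiers under a general margin condition}\label{sc_agg}

Let $Q$ be a distribution on $[0,1]$ with quantile function $q$, and put $\mu_D=D^{-1}\int_0^Dq(s)\,ds$. Given a dictionary $\mathcal F$ of $M$ classifiers, let $\mathcal P(\mathcal F,Q)$ be the set of laws for which $\mathcal F$ contains a Bayes classifier and
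\[
\PP(|\eta(X)|\le t)\le Q([0,t])\qquad\text{for all }t\in[0,1].
\]
The minimax risk of aggregation is
\[
\mathcal R(n,M,Q)=\sup_{\mathcal X,\mathcal F}\ \inf_{\hat v}\ \sup_{\PP\in\mathcal P(\mathcal F,Q)}\E\,\ex(\hat v).
\]

\begin{theorem}\label{thm_agg}
Let $M\ge16$. Suppose that $D\in(0,1]$ satisfies $\mu_D<1$ and $nD\,I(\mu_D)=\log M$. Then
\[
(1-\epsilon_M)\,\frac{D\mu_D}2\le\mathcal R(n,M,Q)\le\frac{D\mu_D}2 .
\]
\end{theorem}

Massart's condition is the case $Q=\delta_h$. Uniformly over $n$ and $h$ with $\log M\le nI(h)$, we get
\[
\mathcal R(n,M,\delta_h)\sim\frac h{2I(h)}\,\frac{\log M}n\qquad(M\to\infty).
\]
Tsybakov's condition is the case $Q([0,t])=\min(1,ct^\alpha)$, with $c\ge1$ and $\alpha>0$. Here $\mu_D=\frac\alpha{1+\alpha}(D/c)^{1/\alpha}$. If $M\to\infty$ and $\log M/n\to0$, then
\[
\mathcal R(n,M,Q)\sim\frac12\Big[c\Big(1+\frac1\alpha\Big)^{\alpha}\Big]^{\frac1{2+\alpha}}\Big(\frac{2\log M}n\Big)^{\frac{1+\alpha}{2+\alpha}} .
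\]

\begin{remark}
The orders of these two expressions are classical \cite{mn,lecue}. To our knowledge, the leading constants and the formula for general $Q$ are new.
\end{remark}

\subsection{High dimensional sparse classification}

Let $\mathcal X=\R^d$. Let $\mathcal P(s,d,h)$ be the set of laws that satisfy Assumption \ref{as_margin} and have a Bayes classifier $\sign\langle\theta^*,x\rangle$ with $\|\theta^*\|_0\le s$. There is no condition on the law of $X$, on the size of $\theta^*$, or on any surrogate risk.

\begin{theorem}\label{thm_sparse}
Suppose that $m=\lfloor d/s\rfloor\ge16$ and $s\log m\le nI(h)$. Then
\[
(1-\epsilon_m)\,B_h\frac{s\log m}n\le\inf_{\hat v}\sup_{\PP\in\mathcal P(s,d,h)}\E\,\ex(\hat v)\le B_h\,\frac{s\log(ed/s)+s\log(e(n+1)/s)}{n+1}.
\]
\end{theorem}

\begin{remark}
The rate $s\log(d/s)/n$ appears in \cite{ag} for the logistic model, and in \cite{mai} for $d>n$ under the assumptions of Proposition \ref{prop_exp}. If $d>n$ and $d/s\to\infty$, our two bounds differ by a factor of at most $2+o(1)$. If moreover $\log(n/s)=o(\log(d/s))$, the minimax risk is asymptotic to $B_h\,s\log(d/s)/n$.
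\end{remark}

\section{Concluding discussions}\label{sc_concl}

Whether a PAC-Bayesian misclassification bound of the form \eqref{eq_all} can hold for all priors is decided by the scalar inequality \eqref{eq_dual}. Under a hard margin, the loss affects only the coefficient of the approximation term. The smallest possible price of complexity is set by the capacity of the label noise.

The results have some limits. The constants are exact in the worst case over models, and a particular model may allow better ones. The optimal classifiers are randomized, and our bound for their deterministic versions loses a factor of two. They also use $h$, or $g$. All bounds are in expectation, and we make no claim of computational efficiency. We have not studied whether the same constants can be attained adaptively or with high probability.

\appendix
\section{Proofs}\label{sc_proof}

We write $\rho[H]=\int H\,d\rho$. For $H$ bounded above, the Donsker--Varadhan formula is
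\begin{equation}\label{eq_dv}
\log\pi[e^H]=\sup_\rho\{\rho[H]-\KL(\rho\|\pi)\},
\end{equation}
and the supremum is attained at $\rho\propto e^H\pi$.

We also use a standard fact from \cite{bjm}. The function $\psi$ is even and convex, $\psi(0)=0$, and $\psi(h)>0$ because $C_h'(0)<0$. If $zu\le0$, then $C_z(u)\ge\phi(zu)\ge\phi(0)$. Hence
\begin{equation}\label{eq_psi}
e(z,u)\ge\psi(z)\ge|z|\,\psi(h)/h\qquad\text{if }|z|\ge h\text{ and }zu\le0 .
\end{equation}
The lower bounds over all estimators rest on Lemma \ref{lem_lower}, which is proved at the end.

\subsection{Proof of Section \ref{sc_main}}

\begin{proof}[\bf Proof of Theorem \ref{thm_draw}]
\emph{Sufficiency.} Let $\Psi=\Psi_\beta<\infty$. Put $\phi^*=\phi(Y\sign(\eta(X))u_{|\eta(X)|})$ if $|\eta(X)|<1$, and $\phi^*=\inf\phi$ otherwise. Let $\Delta(\theta)=\phi(Yf_\theta(X))-\phi^*$, and let $\Delta_i$ be its value at $(X_i,Y_i)$. Then $\E\Delta(\theta)=\ex^\phi(\theta)$. With $z=\eta(X)$,
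\[
\E[e^{-\beta\Delta(\theta)}\mid X]=\Lambda_{|z|}(\sign(z)f_\theta(X))\le1-\frac\beta\Psi\,|z|\,\one\{zf_\theta(X)\le0\}.
\]
Thus $\E e^{-\beta\Delta(\theta)}\le e^{-\beta\ex(\theta)/\Psi}$, and $W=\pi[\exp(\beta n\ex/\Psi-\beta\sum_i\Delta_i)]$ has mean at most $1$. Applying \eqref{eq_dv} twice gives, for any fixed $\rho$,
\begin{align*}
\log W&\ge\frac{\beta n}\Psi\hat\rho_n[\ex]-\beta\sum_i\hat\rho_n[\Delta_i]-\KL(\hat\rho_n\|\pi)\\
&\ge\frac{\beta n}\Psi\hat\rho_n[\ex]-\beta\sum_i\rho[\Delta_i]-\KL(\rho\|\pi).
\end{align*}
Since $\E\log W\le0$, we obtain \eqref{eq_draw} with $(A,B)=(\Psi,\Psi/\beta)$.

\emph{Necessity.} Suppose that \eqref{eq_draw} always holds, and put $b=\min(A/\beta,B)$. Fix $z\in[h,1]$ and a finitely supported law $\nu$ on $\R$. Define
\[
G(\nu)=-\Ez_z\log\int e^{-\beta\phi(yu)}\nu(du)-\beta C^*_z .
\]
Choose $\bar u\in\R$ and $k>0$ with $k+\beta e(z,\bar u)>G(\nu)$. Let $X$ be uniform on $\{1,\dots,n^3\}$, and let $\eta\equiv z$. The prior has two components. The first has mass $e^{-nk}$ and is the constant score $\bar u$. The second has the remaining mass, and under it the $n^3$ values of the score are independent with law $\nu$.

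With probability tending to one the $X_i$ are distinct. On this event, the ratio of the posterior mass of the second component to that of the first is
\[
(e^{nk}-1)\prod_{i=1}^n\frac{\int e^{-\beta\phi(Y_iu)}\nu(du)}{e^{-\beta\phi(Y_i\bar u)}} .
\]
Its logarithm divided by $n$ tends in probability to $k+\beta e(z,\bar u)-G(\nu)>0$. So the posterior mass of the second component tends to one. Within that component, the scores at unobserved points still have law $\nu$.

The left side of \eqref{eq_draw} therefore has lower limit at least $z\,\nu((-\infty,0))$. The right side is at most $Ae(z,\bar u)+Bk$. Since $e(z,\cdot)$ takes every positive value, optimizing over $\bar u$ and $k$ gives
\[
z\,\nu((-\infty,0))\le b\,G(\nu)_+ .
\]

Apply this to $\nu=(1-r)\delta_{u_z}+r\nu'$. If $z=1$, replace $u_z$ by a minimizing sequence of $\phi$ and pass to the limit. As $r\to0$ we have $G(\nu)/r\to1-\nu'[\Lambda_z]$. Hence, for every finitely supported $\nu'$,
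\[
z\,\nu'((-\infty,0))\le b\,(1-\nu'[\Lambda_z])_+ .
\]
If $\Lambda_z(u)>1$ for some $u$, this fails for $\nu'=(1-\varepsilon)\delta_u+\varepsilon\delta_{-1}$ with $\varepsilon$ small. So $\beta$ is admissible. The choice $\nu'=\delta_u$ gives $z\le b(1-\Lambda_z(u))$ for $u<0$, and by continuity also for $u=0$. Thus $\Psi_\beta\le\beta b=\min(A,\beta B)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_vote}]
Fix $t$ and $x$ with $|\eta(x)|\ge h$. Write $z=\eta(x)$ and $w_y=w_t(y,x)$, and put
\[
G_t(x)=-\Ez_z\log w_y-\beta C^*_z .
\]
By Jensen's inequality and admissibility,
\[
G_t(x)\ge-\log\E_{\theta\sim\hat\rho_t}\Lambda_{|z|}(\sign(z)f_\theta(x))\ge0 .
\]
Since $\sqrt{w_1w_{-1}}\le(w_1+w_{-1})/2\le\kappa$, we also have
\[
G_t(x)\ge\Gamma(z)-\frac z2\log\frac{w_1}{w_{-1}} .
\]
The function $\Gamma$ is even and convex, and $\Gamma(0)=-\log\kappa-\beta\phi(0)\le0$. Hence $B\Gamma(z)\ge B\Gamma(h)|z|/h=|z|/2$. For every real $v$ we have $\ell(z,\clip v)\le\max\{0,\ell(z,v)\}$. The two lower bounds on $G_t(x)$ therefore give
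\[
\ell(\eta(x),v_t(x))\le B\,G_t(x).
\]

Add an independent observation $(X_{n+1},Y_{n+1})$. Evaluate the last inequality at $x=X_{t+1}$, take expectations and sum over $t$:
\[
(n+1)\,\E\,\ex(\hat v)\le B\,\E\sum_{t=0}^n\Big(-\log w_t(Y_{t+1},X_{t+1})-\beta C^*_{\eta(X_{t+1})}\Big).
\]
The product of the factors $w_t(Y_{t+1},X_{t+1})$ telescopes to $\int\exp(-\beta\sum_{i\le n+1}\phi(Y_if_\theta(X_i)))\,\pi(d\theta)$. By \eqref{eq_dv}, the right side is at most $B\{\beta(n+1)\rho[\ex^\phi]+\KL(\rho\|\pi)\}$ for every $\rho$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_all}]
\emph{(a) implies (b).} Fix $u$, $Z$ and $\delta,\varepsilon\in(0,1)$. Apply Lemma \ref{lem_lower} with $D=1$ and
\[
M=\big\lceil\exp\big(n(I(\E Z)+\delta)/(1-\delta)\big)\big\rceil .
\]
Use the scores $u\sigma_1,\dots,u\sigma_M$, which lie in $\mathcal U$, and the uniform prior. Since $e(-z,-u)=e(z,u)$, the choice $\rho=\delta_j$ in \eqref{eq_all} gives
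\[
(1-\varepsilon)\big(1-2M^{-\delta^2/64}\big)\frac{\E|Z|}2\le A\,\E\,e(Z,u)+B\frac{\log M}n+\E\,g(|Z|).
\]
Let $n\to\infty$, and then let $\delta,\varepsilon\to0$.

\emph{(b) implies (c).} Fix $u$. Let $H=\{z\in[-1,1]:g(|z|)<\infty\}$, which we may assume is nonempty. By (b), the concave envelope of
\[
z\mapsto|z|/2-Ae(z,u)-g(|z|),\qquad z\in H,
\]
lies below $BI$ on the convex hull of $H$. As $H$ is symmetric, $0$ belongs to the relative interiors of this hull and of $[-1,1]$.

If a proper concave function lies below a proper convex function and the relative interiors of their domains meet, an affine function lies between them \cite[Theorem 31.1]{rock}. Write this function as $B(az+a_0)$. From $az+a_0\le I(z)$ on $[-1,1]$ we get $a_0\le-\log\cosh a$. This proves \eqref{eq_dual}.

\emph{(c) implies (a).} For each $u$, the numbers $a$ that satisfy \eqref{eq_dual} form a nonempty closed interval, and the set of all such pairs $(u,a)$ is closed. So the set of $u$ whose interval meets a given closed half-line is $\sigma$-compact. It follows that the point $a(u)$ of the interval nearest to $0$ is a Borel function of $u$. Put
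\[
m_\theta(x)=\tanh a(f_\theta(x)),\qquad b=\frac1{2B},\qquad c=e^b-1 .
\]

\emph{Step 1: the estimator.} Start from $\rho_0=\pi$. Given $\rho_t$ and $x$, let $\bar m=\int m_\theta(x)\rho_t(d\theta)$ and $s=\sign\bar m$. Define a prediction $v=v_t(x)$ and numbers $\gamma_\theta\in[0,1]$ as follows, where $x$ is omitted from the notation.
\begin{itemize}
\item If $|\bar m|\le c$, take $v=s\log(1+|\bar m|)/b$ and $\gamma_\theta=1$ for all $\theta$.
\item If $|\bar m|>c$, take $v=s$. Put $\gamma_\theta=1$ if $sm_\theta\le c$, and otherwise put
\[
\gamma_\theta=\frac{\rho_t[(c-sm)_+]}{\rho_t[(sm-c)_+]}\in[0,1).
\]
This choice ensures that $\rho_t[\gamma m]=sc\,\rho_t[\gamma]$.
\end{itemize}
In both cases $|v|\le1$. Define the positive factors and the update
\[
F_t(\theta,x,y)=1-\gamma_\theta+\gamma_\theta(1+ym_\theta)e^{-bvy},\qquad
\rho_{t+1}(d\theta)\propto F_t(\theta,X_{t+1},Y_{t+1})\,\rho_t(d\theta).
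\]
The estimator is $\hat v=(n+1)^{-1}\sum_{t=0}^nv_t$. Letting some parameters take only a partial part in an update is an idea from prediction with specialists \cite{fssw}.

\emph{Step 2: the total weight does not increase.} In the first case,
\[
\rho_t[F_t(\cdot,x,y)]=(1+y\bar m)(1+|\bar m|)^{-sy}\in\{1,\,1-\bar m^2\}.
\]
In the second case,
\[
\rho_t[F_t(\cdot,x,y)]=1-\rho_t[\gamma]+\rho_t[\gamma](1+ysc)(1+c)^{-sy}\le1 .
\]
Add an independent observation $(X_{n+1},Y_{n+1})$. By telescoping, $\pi[\prod_{t=0}^nF_t(\cdot,X_{t+1},Y_{t+1})]\le1$. So \eqref{eq_dv} gives, for every $\rho$,
\begin{equation}\label{eq_tele}
\sum_{t=0}^n\rho\big[\log F_t(\cdot,X_{t+1},Y_{t+1})\big]\le\KL(\rho\|\pi).
\end{equation}

\emph{Step 3: a one-step inequality.} We claim that, for all $\theta$, $x$ and $z$,
\begin{equation}\label{eq_step}
\ell(z,v)\le T+B\,\Ez_z\log F_t(\theta,x,y),\qquad\text{where } T=Ae(z,f_\theta(x))+g(|z|)\ge0 .
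\end{equation}
Write $a=a(f_\theta(x))$ and
\[
J=\Ez_z\log\big[(1+ym_\theta)e^{-bvy}\big]=za-\log\cosh a-bvz .
\]
Inequality \eqref{eq_dual} says that $\ell(z,v)\le T+BJ$. By concavity of the logarithm, $\Ez_z\log F_t\ge\gamma_\theta J$. It is therefore enough to prove $\ell(z,v)\le T+B\gamma_\theta J$, and this is immediate if $\gamma_\theta=1$.

If $\gamma_\theta<1$, then $v=s$ and $sa\ge sm_\theta>c\ge b$. If $sz\ge0$, then $\ell(z,v)=0$, and $T+B\gamma_\theta J$ is a convex combination of the nonnegative numbers $T$ and $T+BJ$. If $sz<0$, then $J=sz(sa-b)-\log\cosh a\le0$, so that $\gamma_\theta J\ge J$. This proves \eqref{eq_step}.

\emph{Step 4: summation.} We may assume that $\rho[\ex^\phi]$, $\KL(\rho\|\pi)$ and $\E g(|\eta(X)|)$ are finite. Apply \eqref{eq_step} with $x=X_{t+1}$ and $z=\eta(X_{t+1})$. Integrate with respect to $\rho$, take expectations and sum over $t$. Fubini's theorem applies because $\log F_t\le\log2+b$. With \eqref{eq_tele} we obtain \eqref{eq_all}, even with $n+1$ in place of $n$.
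\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_main}]
(i) Condition (b) with $Z=h$ and $u=u_h$ gives $B\ge B_h$. For the converse, let $\beta=\artanh h$, so that $I(h)=\beta h-\log\cosh\beta$. For $|z|\ge h$ we then have
\[
B_h(\beta|z|-\log\cosh\beta)\ge|z|/2 .
\]
Take $a=\beta\sign u$. If $za>0$, the last display gives \eqref{eq_dual}. If $za<0$, then $zu\le0$, and \eqref{eq_psi} gives $Ae(z,u)\ge2B_h\beta|z|$. So \eqref{eq_dual} holds in this case too.

(ii) Apply (b) with $u=0$ and $Z$ uniform on $\{-h,h\}$. Since $e(\pm h,0)=I(h)$, we get $A\ge B_h$. The bound $B\ge B_h$ follows from (i). Sufficiency follows from Theorem \ref{thm_vote} and Example \ref{ex_log}.

(iii) Sufficiency follows from Theorem \ref{thm_vote} and Example \ref{ex_hinge}. Conversely, \eqref{eq_dual} with $u=1$ and $z=\pm h$ gives a number $a$ such that
\[
\frac h2\le B(ha-\log\cosh a),\qquad \frac h2+B(ha+\log\cosh a)\le2Ah .
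\]
The first inequality forces $a>0$. The function $t\mapsto ht-\log\cosh t$ vanishes at $0$ and is maximal at $\artanh h$. So there is $\beta\in(0,\min(a,\artanh h)]$ with $B(h\beta-\log\cosh\beta)=h/2$, that is, $B=B(\beta)$. The second inequality now gives $2Ah\ge h/2+B(h\beta+\log\cosh\beta)=2Bh\beta$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop_exp}]
Put $r=\psi(h)/L$. Suppose that $\ex(\theta)>0$. Then at some $x$ we have $|\eta(x)|\ge h$, $\eta(x)f_\theta(x)\le0$ and $e(\eta(x),f_{\theta^*}(x))=0$. By \eqref{eq_psi} and the Lipschitz assumption, $\|\theta-\theta^*\|\ge r$. So it suffices to bound the posterior mass of $\mathcal B=\{\theta:\|\theta-\theta^*\|\ge r/2\}$. On this set, $\ex^\phi\ge k:=r^2/(4K)$.

Let $\beta=\lambda/n$ and $\Delta_i(\theta)=\phi(Y_if_\theta(X_i))-\phi(Y_if_{\theta^*}(X_i))$. We have $\beta|\Delta_i|\le1$, and $e^x\le1+x+x^2$ for $x\le1$. Hence
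\[
\E e^{-\beta\Delta_i(\theta)}\le1-(\beta-\beta^2L^2K)\ex^\phi(\theta)\le e^{-\beta\ex^\phi(\theta)/2}.
\]
It follows that $\E\,\pi[\one_{\mathcal B}\,e^{-\beta\sum_i\Delta_i}]\le e^{-\lambda k/2}$.

Suppose that $\rho[\ex^\phi]+\KL(\rho\|\pi)/\lambda\le k/8$ for some $\rho$. By \eqref{eq_dv} and Hoeffding's inequality, $\pi[e^{-\beta\sum_i\Delta_i}]\ge e^{-\lambda k/4}$ outside an event of probability at most $e^{-nk^2/(128B_0^2)}$. Therefore
\[
\E\,\hat\rho_n(\mathcal B)\le e^{-\lambda k/4}+e^{-nk^2/(128B_0^2)} .
\]
The posterior mean $\hat\theta$ satisfies $\|\hat\theta-\theta^*\|\le r/2+\sqrt{KB_0}\,\hat\rho_n(\mathcal B)$. Markov's inequality then bounds the probability that $\ex(\hat\theta)>0$.
\end{proof}

\subsection{Proof of Section \ref{sc_app}}

\begin{proof}[\bf Proof of Theorem \ref{thm_agg}]
\emph{Upper bound.} Write $\mu=\mu_D\in(0,1)$, $\beta=\artanh\mu$ and $r=q(D)\ge\mu$. Then $\beta r-\log\cosh\beta\ge I(\mu)>0$. Put
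\[
B=\frac r{2(\beta r-\log\cosh\beta)},\qquad A=\beta B,\qquad g(t)=\Big(\frac t2-B(\beta t-\log\cosh\beta)\Big)_+ .
\]
The affine function in the last bracket is positive at $0$ and vanishes at $r$. So $g$ is nonincreasing, and it is zero on $[r,1]$.

Take the hinge loss and $\mathcal U=\{-1,1\}$, for which $e(z,u)=2|z|\one\{zu<0\}$. With $a=\beta u$ we have $Ae(z,u)+Bza=B\beta|z|$, so \eqref{eq_dual} holds. Apply Theorem \ref{thm_all} with the uniform prior on $\mathcal F$, and let $\rho$ be the point mass at a Bayes classifier. As $g$ is nonincreasing,
\[
\E\,g(|\eta(X)|)\le\int g\,dQ=\int_0^Dg(q(s))\,ds=\frac{D\mu}2-BD\,I(\mu).
\]
Adding $B\log M/n=BD\,I(\mu)$ gives the bound $D\mu/2$.

\emph{Lower bound.} We may assume that $\epsilon_M<1$. Put $\delta=\sqrt{32\log\log M/\log M}<1$. Since $\log\log M\ge1$,
\begin{equation}\label{eq_eps}
(1-\delta)\big(1-2M^{-\delta^2/64}\big)\ge1-\delta-\frac2{\sqrt{\log M}}\ge1-\epsilon_M .
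\end{equation}
Apply Lemma \ref{lem_lower} with $(1-\delta)D$ in place of $D$ and with $Z=q(DU)$, where $U$ is uniform on $(0,1)$. Then $Z\ge0$, so $\sigma_j$ is a Bayes classifier, and $\E Z=\mu$. For $t<1$,
\[
\PP(|\eta(X)|\le t)\le D\,\Pr(Z\le t)\le Q([0,t]).
\]
So the laws in the lemma belong to $\mathcal P(\{\sigma_1,\dots,\sigma_M\},Q)$. Use \eqref{eq_eps} and let $\varepsilon\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_sparse}]
\emph{Upper bound.} We use an exchangeable prior, as in \cite{catoni07}. To predict at $x$, consider the distinct restrictions to $\{X_1,\dots,X_n,x\}$ of the classifiers $\sign\langle\theta,\cdot\rangle$ with $\|\theta\|_0\le s$. Homogeneous halfspaces in $\R^s$ have VC dimension $s$, and the hypotheses imply $s\le n$. By Sauer's lemma, the number of restrictions is at most
\[
N=(ed/s)^s\,(e(n+1)/s)^s .
\]
Put the uniform prior on these restrictions. Compute \eqref{eq_vote} at $x$ with the hinge loss, $\beta=\artanh h$ and $B=B_h$.

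Let $x=X_{n+1}$ be the test point. Exchanging observations $t+1$ and $n+1$ changes neither the prior nor the first $t$ observations. So the excess risk equals
\[
\frac1{n+1}\sum_{t=0}^n\E\,\ell(\eta(X_{t+1}),v_t(X_{t+1})),
\]
where every $v_t$ uses the prior built on $X_1,\dots,X_{n+1}$. Given these points, the prior is fixed and the labels are independent with means $\eta(X_i)$. The proof of Theorem \ref{thm_vote} therefore applies conditionally. Take for $\rho$ the point mass at the restriction of the Bayes classifier, whose conditional excess hinge risk is zero at each point. This gives the bound $B_h\log N/(n+1)$.

\emph{Lower bound.} Assume that $\epsilon_m<1$, and take $\delta$ as in \eqref{eq_eps} with $M=m$. Put $D=(1-\delta)\log m/(nI(h))$, so that $sD\le1$. Fix $s$ disjoint blocks of $m$ coordinates.

For each block, with probability $D$, the vector $X$ has independent uniform signs on that block and zeros elsewhere. With the remaining probability, $X=0$. Let $\theta^*$ have one entry equal to $1$ in each block, placed uniformly and independently, and zeros elsewhere. Put $\eta(0)=1$, and $\eta(x)=h\langle\theta^*,x\rangle$ at the other points of the support. All these laws belong to $\mathcal P(s,d,h)$.

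Fix a block, and condition on $\theta^*$ outside it. Observations outside the block can be simulated from the observations at $x_0$ in Lemma \ref{lem_lower}. Averaging an estimator over this simulation does not change its risk on the block, since $\ell$ is affine in $v$. By the lemma with $Z=h$, the block contributes at least $(1-2m^{-\delta^2/64})Dh/2$ to the average excess risk. Sum over the blocks and use \eqref{eq_eps}.
\end{proof}

The following lemma says that labels which carry less than $\log M$ nats of information are almost useless for prediction. Its last step is the strong converse argument of channel coding \cite{wolf}.

\begin{lemma}\label{lem_lower}
Let $Z$ be a random variable in $[-1,1]$ with mean $\mu$. Let $n\ge1$, $M\ge2$, $D\in(0,1]$ and $\delta,\varepsilon\in(0,1)$ satisfy $nD\,I(\mu)\le(1-\delta)\log M$. There are a feature space $S\cup\{x_0\}$, classifiers $\sigma_1,\dots,\sigma_M$ equal to $1$ at $x_0$, a random index $j$ and a random law $\PP$ with the following properties.
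\begin{itemize}
\item[(i)] For every realization of $(j,\PP)$, we have $\PP(X\in S)=D$ and $\eta(x_0)=1$. Given $X\in S$, the variable $\sigma_j(X)\eta(X)$ has the law of $Z$.
\item[(ii)] For every estimator, the average of $\E[\ell(\eta(X),\hat v(X))\one\{X\in S\}]$ over $(j,\PP)$ is at least
\[
(1-\varepsilon)\big(1-2M^{-\delta^2/64}\big)\frac{D\,\E|Z|}2 .
\]
\end{itemize}
If $Z$ is constant, one may take $\varepsilon=0$, $S=\{-1,1\}^M$ with the uniform law, $\sigma_k$ the $k$-th coordinate, and $j$ uniform.
\end{lemma}

\begin{proof}
\emph{Construction.} Choose an integer $N\ge(n+1)^2/\varepsilon$, and let
\[
S=\{-1,1\}^M\times\{1,\dots,N\}\times[0,1).
\]
Let $X$ be uniform on $S$ with probability $D$, and equal to $x_0$ otherwise. For $x=(\sigma,c,\xi)\in S$, put $\sigma_k(x)=\sigma_k$ and call $c$ the cell of $x$. Draw $j$ uniformly from $\{1,\dots,M\}$ and, independently, draw $\omega$ uniformly from $[0,1)^N$. With $q_Z$ the quantile function of $Z$, set
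\[
\eta(\sigma,c,\xi)=\sigma_j\,q_Z\big((\xi+\omega_c)\bmod1\big),\qquad\eta(x_0)=1 .
\]
Property (i) holds for every $j$ and $\omega$.

\emph{Reduction to decoding.} Let $X_{n+1}$ be the test point. Give each of the $n+1$ points a cell, drawing an unused one if the point is $x_0$. The cells are distinct with probability at least $1-\varepsilon$. Since $\ell\ge0$, we may restrict attention to this event. Condition on it and on the independent event $X_{n+1}\in S$.

After averaging over $\omega$, the variables $\sigma_j(X_i)\eta(X_i)$ with $X_i\in S$ are independent copies of $Z$, given $j$ and the design. So the training labels on $S$ are conditionally independent with means $\mu\sigma_j(X_i)$, and the mean loss at the test point is
\begin{equation}\label{eq_test}
\tfrac12\Big(\E|Z|-\mu\,\E[\sigma_j(X_{n+1})\hat v(X_{n+1})]\Big).
\end{equation}
If $Z$ is constant, these facts hold without $c$, $\xi$ and $\omega$, which gives the last statement of the lemma.

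Given the data and the test point, the probability that $j=k$ is
\[
p_k=\frac{L_k}{\sum_lL_l},\qquad L_k=\prod_{i\le n:\,X_i\in S}(1+\mu Y_i\sigma_k(X_i)).
\]
The signs $\sigma_k(X_{n+1})$ are independent, uniform, and independent of $(p_k)$. Hence
\begin{equation}\label{eq_overlap}
\big|\E[\sigma_j(X_{n+1})\hat v(X_{n+1})]\big|\le\E\Big|\sum_kp_k\sigma_k(X_{n+1})\Big|\le\Big(\E\sum_kp_k^2\Big)^{1/2}=(\E\,p_j)^{1/2}.
\end{equation}

\emph{Strong converse.} Let $\E_0$ refer to independent uniform labels on $S$. Given $j=k$, the data have density $L_k$ with respect to this law. Set $p_k=0$ if all the $L_l$ vanish. For $T=M^{1-\delta/2}$,
\[
\E\,p_j\le\Pr(L_j>T)+\frac1M\sum_k\E_0\big[L_kp_k\one\{L_k\le T\}\big]\le\Pr(L_j>T)+M^{-\delta/2}.
\]

The variable $V=\log(1+\mu y)$ is at most $\log2$, and $\Ez_\mu V=I(\mu)$. The inequality $x\log^2x\le(x-1)^2$ gives $\Ez_\mu V^2\le\mu^2\le2I(\mu)$. Put $r=\delta/8$. Using $e^x\le1+x+x^2$ for $x\le1$, we get
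\[
\E L_j^r=\big(1-D+D\,\Ez_\mu e^{rV}\big)^n\le\exp\big(nD\,I(\mu)(r+2r^2)\big)\le M^{(1-\delta)r+2r^2}.
\]
By Markov's inequality, $\Pr(L_j>T)\le M^{-r\delta/2+2r^2}=M^{-\delta^2/32}$. Therefore $(\E\,p_j)^{1/2}\le2M^{-\delta^2/64}$. Insert this into \eqref{eq_overlap} and \eqref{eq_test}, and use $|\mu|\le\E|Z|$.
\end{proof}

\end{document}
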